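# A Short Proof that Dominance is a Strict Partial Order under Interval-Ordered Relative Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among composite alternatives, such as Web service compositions or programs of study, requires comparing them on several attributes at once. Santhanam, Basu and Honavar (2011) introduced a qualitative *dominance* relation for this purpose. Their main theorem states that dominance among (non-empty) compositions is a strict partial order, provided that the intra-attribute preferences are strict partial orders and relative importance is an interval order.

We give a short, self-contained proof of this theorem. To each attribute we attach its *scope*, the set of attributes that are not less important than it. The interval order axiom says exactly that any two scopes are nested. Given two consecutive dominances, the witness with the smaller scope is then a witness for their composite. This removes the case analysis on the relative importance of the witnesses that makes up the original proof.

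## 1. Introduction

In applications such as service composition and system design, a user can often say which values of an attribute are better, and which attributes matter more, without being able to supply numeric weights. Santhanam, Basu and Honavar (2011), henceforth SBH, turn such statements into a dominance relation over compositions. One composition dominates another if it is strictly better on some attribute, the *witness*, and is equal or better on every attribute that is not less important than the witness.

Their algorithms for finding the most preferred compositions rely on dominance being a strict partial order. The substance of this claim is transitivity, since two successive comparisons may have different witnesses.

### 1.1 Illustrative Example

Suppose that composite services are rated 1 (good) or 0 (poor) on security ($X_1$), reliability ($X_2$) and cost ($X_3$). The user states only that security is more important than cost. Consider

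$$\mathcal U=\langle 1,1,0\rangle,\qquad \mathcal V=\langle 0,1,1\rangle,\qquad \mathcal Z=\langle 0,0,1\rangle .$$

Here $\mathcal U$ dominates $\mathcal V$ with witness $X_1$, and $\mathcal V$ dominates $\mathcal Z$ with witness $X_2$. Neither witness is more important than the other, yet only $X_1$ witnesses that $\mathcal U$ dominates $\mathcal Z$.

The reason is that $X_1$ demands less. It requires a check of $\{X_1,X_2\}$, whereas $X_2$ requires a check of all three attributes. Both given comparisons have already checked the smaller set. We will see that the general proof is no more than this.

### 1.2 Contributions

We prove Theorem 1 of SBH in its full generality: intra-attribute preferences are arbitrary strict partial orders, and relative importance is an arbitrary interval order. The proof covers worst-frontier aggregation over non-empty compositions, as well as any other aggregation whose values are compared by a strict partial order. It proceeds directly from the definitions and relies on no cited result.

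For completeness, we also prove the converse (Theorem 2 of SBH) in the same notation, assuming that every attribute has two strictly comparable values.

### 1.3 Related Work

The formalism, both theorems and the counterexample behind the converse are due to SBH. So is the plan of reusing one of the two given witnesses. Their proof is the closest to ours and is the simplest earlier proof we know of. They also studied dominance for single objects in a conference paper (Santhanam, Basu, & Honavar, 2010), which we have not consulted. Agrawal (2015) restates the theorem without proof, and writes dominance in the "not less important" form that we use.

The description of interval orders, and of Ferrers relations in general, by nested sets is classical (Riguet, 1951; Fishburn, 1985). Our contribution is only to observe that the sets checked in the definition of dominance form such a nested family, and that this fact alone gives transitivity.

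Other prioritized comparison rules allow different losses to be offset by gains on different attributes (Andréka, Ryan, & Schobbens, 2002; Mindolin & Chomicki, 2010). Dominance requires a single witness, and we use no results about those rules.

### 1.4 Organization

Section 2 fixes the terminology. Section 3 defines dominance and proves the theorem and its converse. Section 4 compares the proof with the original one.

## 2. Preliminaries

### 2.1 Properties of Binary Relations

A *strict partial order* is an irreflexive and transitive relation, and is therefore asymmetric. Two elements are *indifferent* if neither is related to the other. A strict partial order $\rhd$ is an *interval order* if it satisfies the Ferrers axiom: for all $x,y,x',y'$,

$$(x\rhd x' \ \wedge\ y\rhd y')\ \Rightarrow\ (x\rhd y'\ \vee\ y\rhd x'). \tag{1}$$

This is the definition in Table 2 of SBH. The word "reflexive" in their Definition 12 is a misprint for "irreflexive".

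### 2.2 Compositions and Preferences

Components are described by attributes $\mathcal X=\{X_1,\dots,X_m\}$ with domains $D_1,\dots,D_m$. A *composition* is a finite, non-empty collection of components. The user supplies:

- a strict partial order $\succ_i$ on each $D_i$, the *intra-attribute preference*;
- a strict partial order $\rhd$ on $\mathcal X$, the *relative importance*, whose indifference relation is written $\sim_\rhd$.

## 3. Preference Formalism

### 3.1 Comparing Aggregated Valuations

For each attribute $X_i$, the values of the components of a composition are aggregated into one element of a set $\mathscr F(X_i)$. These elements are compared by a relation $\succ'_i$. We write $A\succeq'_i B$ if $A=B$ or $A\succ'_i B$.

The formalism admits any aggregation function together with any strict partial order $\succ'_i$. For sums and minima, for instance, one reuses $\succ_i$. The following choice is the only one in SBH whose order properties need checking.

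**Definition 1** (Worst Frontiers). *The worst frontier of a set $S\subseteq D_i$ is $\{v\in S : \nexists u\in S,\ v\succ_i u\}$. Under worst-frontier aggregation, $\mathscr F(X_i)$ is the set of non-empty worst frontiers, and*

$$A\succ'_i B\iff \forall b\in B\ \exists a\in A: a\succ_i b .$$

The values of the components of a composition form a finite non-empty set, so their worst frontier lies in $\mathscr F(X_i)$.

**Proposition 1** (Order on Worst Frontiers). *The relation $\succ'_i$ of Definition 1 is a strict partial order.*

*Proof.* Since $A$ is non-empty, $A\succ'_i A$ would give $a,b\in A$ with $a\succ_i b$, which is impossible in a worst frontier. If $A\succ'_i B\succ'_i C$, then for each $c\in C$ there are $b\in B$ and $a\in A$ with $a\succ_i b\succ_i c$. Hence $A\succ'_i C$. $\square$

**Remark.** Non-emptiness is tacit in SBH and cannot be dropped, because $\emptyset\succ'_i\emptyset$ would hold vacuously. We use it only for irreflexivity.

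### 3.2 Dominance

A *valuation* is an element $\mathcal U$ of $\prod_{i=1}^m\mathscr F(X_i)$. Its $i$-th coordinate is written $\mathcal U(X_i)$.

**Definition 2** (Dominance; SBH, Definition 11). *$\mathcal U\succ_d\mathcal V$ if there is an attribute $X_i$, called a witness, such that $\mathcal U(X_i)\succ'_i\mathcal V(X_i)$, and $\mathcal U(X_k)\succeq'_k\mathcal V(X_k)$ for every $X_k$ in the set*

$$N_i=\{X_k : X_k\rhd X_i\ \vee\ X_k\sim_\rhd X_i\}.$$

We call $N_i$ the *scope* of $X_i$. Because $\rhd$ is asymmetric,

$$N_i=\{X_k:\neg(X_i\rhd X_k)\},\qquad\text{and in particular } X_i\in N_i .$$

***Example.*** In Section 1.1, the scopes are $N_1=\{X_1,X_2\}$ and $N_2=N_3=\{X_1,X_2,X_3\}$. $\diamond$

### 3.3 Properties of $\succ_d$

We first read the Ferrers axiom as a statement about scopes.

**Proposition 2** (Nested Scopes). *The strict partial order $\rhd$ is an interval order if and only if $N_i\subseteq N_j$ or $N_j\subseteq N_i$ for all $i,j$.*

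*Proof.* Both inclusions fail exactly when there are $X_p\in N_j\setminus N_i$ and $X_q\in N_i\setminus N_j$. These memberships say that $X_i\rhd X_p$ and $X_j\rhd X_q$ hold while $X_i\rhd X_q$ and $X_j\rhd X_p$ do not. This is exactly a violation of (1). $\square$

The main theorem follows by keeping the witness with the smaller scope.

**Theorem 1** (SBH, Theorem 1). *Let the $\succ_i$ be strict partial orders and let $\rhd$ be an interval order. Let each $\succ'_i$ be either the relation of Definition 1 or any other strict partial order on aggregated values. Then $\succ_d$ is a strict partial order.*

*Proof.* Every $\succ'_k$ is a strict partial order, by hypothesis or by Proposition 1. In particular, $\mathcal U\succ_d\mathcal U$ can have no witness, so $\succ_d$ is irreflexive.

Let $\mathcal U\succ_d\mathcal V$ with witness $X_i$, and $\mathcal V\succ_d\mathcal Z$ with witness $X_j$. By Proposition 2, we can choose $w\in\{i,j\}$ with $N_w=N_i\cap N_j$. Then

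$$\mathcal U(X_k)\ \succeq'_k\ \mathcal V(X_k)\ \succeq'_k\ \mathcal Z(X_k)\qquad\text{for all } X_k\in N_w .$$

This includes $k=w$, where at least one of the two steps is strict, because $X_w$ is one of the given witnesses. Transitivity of the $\succ'_k$ now gives $\mathcal U(X_k)\succeq'_k\mathcal Z(X_k)$ for all $X_k\in N_w$, and $\mathcal U(X_w)\succ'_w\mathcal Z(X_w)$. Thus $X_w$ witnesses $\mathcal U\succ_d\mathcal Z$. $\square$

### 3.4 Role of the Interval Order Restriction

If two scopes are not nested, transitivity can fail. The construction below is the four-attribute counterexample of SBH (their Proposition 7), placed in an arbitrary set of attributes. It is not needed for Theorem 1.

**Theorem 2** (Necessity; SBH, Theorem 2). *Suppose that each $\succ'_k$ is a strict partial order with at least one pair $a_k\succ'_k b_k$. If the strict partial order $\rhd$ is not an interval order, then $\succ_d$ is not transitive on the set of all valuations.*

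*Proof.* By Proposition 2, there are indices $i,j,p,q$ with $X_p\in N_j\setminus N_i$ and $X_q\in N_i\setminus N_j$. These memberships give $i\ne j$, $p\ne q$, $i\ne p$ and $j\ne q$. Moreover, $i=q$ would give $X_j\rhd X_i\rhd X_p$, contradicting $X_p\in N_j$. Symmetrically, $j\ne p$. So the four indices are distinct.

Let $[r,s]$ be the valuation whose $k$-th coordinate is $a_k$ for $k\in\{r,s\}$ and $b_k$ otherwise. Since $X_p\notin N_i$ and $X_q\notin N_j$, we have

$$[i,j]\ \succ_d\ [p,j]\ \succ_d\ [p,q],$$

with witnesses $X_i$ and $X_j$ respectively. The valuation $[i,j]$ is strictly better than $[p,q]$ only on $X_i$ and $X_j$. It is strictly worse on $X_q\in N_i$ and on $X_p\in N_j$. Hence $[i,j]\succ_d[p,q]$ has no witness. $\square$

## 4. Summary and Discussion

### 4.1 Summary

Transitivity of dominance rests on two facts about scopes. Every attribute lies in its own scope, and under an interval order any two scopes are nested. On the smaller of two scopes, both given comparisons hold coordinate by coordinate, so they can be chained.

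### 4.2 Discussion

*Comparison with the Original Proof.* SBH begin by asking how the two witnesses are related under $\rhd$. The proof of their Proposition 12 therefore has three cases.

- The two cases of comparable witnesses use their Proposition 10, which has a case distinction of its own.
- The case of indifferent witnesses uses their Proposition 11, which is proved by inspecting six configurations of attributes. That case then splits again, according to whether a third attribute is more important than the chosen witness or indifferent to it.

In our notation, each of these branches verifies all or part of an inclusion between two scopes. Treating "more important or indifferent" as the single condition "not less important" makes the required inclusion a restatement of axiom (1). The witnesses never have to be compared under $\rhd$, and all of these case distinctions disappear.

*Strength of the Conclusion.* Theorem 1 cannot be strengthened to give a weak order, even when the $\succ_i$ are total orders. Take two attributes with values $2\succ_i1\succ_i0$, and let $\rhd$ be empty, which is an interval order. Then $\langle1,2\rangle\succ_d\langle0,2\rangle$, while $\langle2,0\rangle$ is indifferent to both. So $\succ_d$ is not negatively transitive, and Conjecture 1 of SBH is false as stated.
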